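\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}

\title{Poisson spectra in nonextensive random-matrix theory:\\ the Shannon, Tsallis and Kaniadakis entropies compared}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum-entropy principle is applied to real symmetric $N\times N$ matrices with a constraint on $\Tr V(H)$, where $V$ is a real polynomial that may depend on $N$. We find the degree needed for the spectrum to approach $N$ independent, uniformly distributed levels, to a small fixed accuracy in a transport distance and for large $N$. With the Shannon entropy no potential suffices. For the power-law Tsallis ensembles with fixed $q>1$ the least degree is $e^{\Theta(N)}$, and the lower bound holds for every superstatistics. For the Kaniadakis ensembles with fixed $\kappa$ it is the first even integer above $\kappa N(N+1)/2$, which is the least degree at which they can be normalized. A larger degree, still polynomial in $N$, matches all levels to within $N^{-2}$ mean spacings with probability $1-O(1/N)$. Both constructions also apply to the Abe entropy. The potentials have very narrow wells, and their coefficients are unrestricted.
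\end{abstract}

\section{Introduction}

The maximum-entropy principle (MaxEnt) of Jaynes \cite{jaynes} selects the distribution of largest entropy among those with given averages. Balian \cite{balian} brought it into random-matrix theory (RMT). With Shannon's entropy and a fixed mean of $\Tr H^2$, it produces the Gaussian orthogonal ensemble, whose nearest-neighbor-spacing (NNS) distribution shows the level repulsion of chaotic systems \cite{mehta}. The levels of a generic integrable system behave instead like independent random points, with NNS distribution $e^{-s}$.

One way to approach this second regime, while keeping invariance under a change of basis, is to change the entropy. Tsallis' entropy was used for this purpose in Refs.~\cite{toscano,bertuola}. Abul-Magd \cite{AM} then treated the entropies of R\'enyi, Abe \cite{abe} and Kaniadakis \cite{kaniadakis}; see also \cite{review,kappa}. He found that the Tsallis and Kaniadakis spacing distributions for $2\times2$ matrices are similar, and that neither becomes Poissonian. He doubted that a basis-independent model of this kind could describe nearly integrable systems, and asked which systems each entropy describes better.

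These studies keep the quadratic constraint. Power-law ensembles of Wishart type with a polynomial potential were solved by Akemann and Vivo \cite{akemann}, who used their representation as superstatistics, that is, as mixtures over an inverse temperature. A superstatistical $2\times2$ surmise can tend to $e^{-s}$ \cite{review}, but this says nothing about the joint law of many levels. Other invariant routes towards Poisson statistics use weak confinement with nonlinear unfolding \cite{muttalib}, or an average over preferred bases \cite{moshe}.

Three general results are also close to our subject. For unitary ensembles with Shannon's entropy, Breuer and Duits \cite{BD} bounded the variance of Lipschitz linear statistics for every compactly supported weight. Press\'e et al.\ \cite{presse} observed that nonadditive entropies create correlations which the constraints do not contain. Deformed exponential families approximate continuous densities when the exponent is a general function of all the variables \cite{moreno}. Here the exponent must be a trace, and we know of no earlier estimate of the degree needed to reach independent levels.

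The present paper replaces $\Tr H^2$ by $\Tr V(H)$ and supplies this estimate. The target is $N$ independent levels of constant mean density, and the error is the distance $D$ of Eq.~(\ref{D}). For a sufficiently small fixed $\epsilon$, a fixed entropic index and large $N$, the least degree of $V$ giving $D\le\epsilon$ is as follows.
\begin{center}
\begin{tabular}{ll}
Shannon & no potential suffices\\
Tsallis or R\'enyi, power-law branch $q>1$ & $e^{\Theta(N)}$\\
Kaniadakis, $0<\kappa<1$ & first even integer above $\kappa N(N+1)/2$\\
Abe, $0<q<1$ & the same, with $\kappa=1-q$
\end{tabular}
\end{center}
The Kaniadakis entropy thus reaches independent levels as soon as its ensemble can be normalized, and it is exponentially more economical than the Tsallis ensemble with the same tail. The separation is similar in spirit to that between mixtures of products and products of mixtures \cite{montufar}. Section 2 treats the first two rows and Section 3 the last two. Section 4 obtains a much finer approximation at polynomial degree.

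\section{Nonextensive RMT}

In this section we define the distance from independent levels, and estimate it for the Shannon and Tsallis ensembles. Let $H$ be real symmetric of size $N\ge2$, with $n=N(N+1)/2$ independent elements. For an invariant density $P(H)$, the eigenvalues $E=(E_1,\dots,E_N)$ have density proportional to $|\Delta(E)|P$, where $\Delta(E)=\prod_{i<j}(E_j-E_i)$.

Let $Y_1,\dots,Y_N$ be independent and uniform on $[0,N]$, so that the mean spacing is one. We put
\begin{equation}\label{D}
D(P)=\inf\Big\langle\frac1N\sum_{j=1}^N\min\big(1,|E_j-Y_j|\big)\Big\rangle ,
\end{equation}
where the infimum is over all couplings of the two spectra and all labelings of the eigenvalues. This is the transport distance for a bounded metric on unordered $N$-tuples, so it is continuous under weak convergence of the eigenvalue law.

If $D\le\theta^2$, then on average at most $\theta N$ levels are farther than $\theta$ from their partners. Delete these pairs and sort the rest. Sorting preserves the bound $\theta$, and each deletion affects at most two spacings. Hence $D\to0$ as $N\to\infty$ implies that the empirical NNS distribution converges weakly, in probability, to $e^{-s}$.

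Shannon's entropy gives the ensembles $P_b\propto e^{-b\Tr V(H)}$. Several mean-value constraints give nothing more, because the Lagrange multipliers combine them into one potential. The Tsallis ensembles of Ref.~\cite{AM}, which also follow from R\'enyi's entropy, become
\begin{equation}\label{Ts}
P_{\rm Ts}(H)\propto\big[1+(q-1)\Tr V(H)\big]^{-1/(q-1)},\qquad q>1,
\end{equation}
with the bracket positive for all $H$. A \emph{superstatistical ensemble of degree $d$} is a mixture $\int_0^\infty P_b\,d\mu(b)$. Here $\mu$ is any probability measure on $(0,\infty)$, and $V$ is a polynomial of even degree $d\ge2$ with positive leading coefficient. The identity $t^{-\sigma}=\Gamma(\sigma)^{-1}\int_0^\infty b^{\sigma-1}e^{-bt}\,db$ shows that (\ref{Ts}) is of this form.

\begin{theorem}\label{T1}
(a) There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$, one has $D(P)\ge c$ for every Shannon ensemble with a measurable potential, and for every superstatistical ensemble of degree $d\le e^{cN}$.

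(b) For $q>1$, $0<\epsilon<1$ and $N\ge2$, some ensemble (\ref{Ts}) has $D\le\epsilon$ and degree at most $((q-1)n+4)N(6/\epsilon)^N$.
\end{theorem}

The idea behind (a) is the following. Of two short intervals close to each other, the one with less weight seldom holds two levels. Independent levels have no such preference. A mixture can hide the preference only by running through exponentially many patterns of light and heavy intervals.

We fix $\delta=10^{-2}$, $g=10^{-5}$ and $h=10^{-8}$. For $k=1,\dots,N$ let $c_k=k-\frac12$, and call $B_k=[c_k-g,c_k+g]$ the $k$th \emph{box}. Let $I_k^-$ and $I_k^+$ be the subintervals of length $h$ at its two ends. Write $m_b(I)=\int_Ie^{-bV(x)}dx$. Until the end of the proof of (a), $C$ denotes absolute constants.

\begin{lemma}\label{signs}
For a polynomial $V$ of degree $d\ge2$ there is a set $\mathcal S\subset\{+,-\}^N$ with $|\mathcal S|\le CNd^4$ such that, for every $b>0$, some $\mathbf s\in\mathcal S$ satisfies
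\begin{equation}\label{light}
m_b(I_k^{s_k})\le10\,m_b(I_k^{-s_k})\qquad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
Cut $I_k^-\cup I_k^+$ into $p\le d+1$ intervals on which $V$ is strictly monotone. For such a piece $J$, let $\phi_J(t)$ be the length of $\{x\in J:V(x)\le t\}$. Then $m_b(J)=b\int e^{-bt}\phi_J(t)\,dt$. The function $\phi_J$ is continuous: it is first zero, then strictly increasing, then constant.

Take two pieces $J,J'$ and $\rho>0$, and let $f=\phi_J-\rho\phi_{J'}$. The four breakpoints divide the line into at most five intervals. The function $f$ is monotone on each, except possibly on the one where both terms increase. There a zero of $f$ gives a root $y=\phi_{J'}(t)$ of the polynomial $V(e\pm\rho y)-V(e'\pm y)$. Here $e,e'$ are the endpoints of $J,J'$ where $V$ is smallest, and the signs point into the pieces. If this polynomial is zero, then $f$ vanishes on the whole interval, by strict monotonicity of $V$. Otherwise $f$ has at most $d$ zeros there. Thus $f$ changes sign at most $d+4$ times.

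Laguerre's rule \cite[Part V, Problem 80]{PS} states that a nonzero Laplace transform has, in its region of convergence, no more real zeros than its integrand has sign changes. So $m_b(J)-\rho\,m_b(J')$ vanishes identically or has at most $d+4$ zeros in $b>0$.

Let $2^r$ be the least power of two with $2^r\ge2p$. Cut the $b$ axis at all the isolated zeros, for all $k,J,J'$ and $\rho=1,2,\dots,2^r$. There are at most $CNd^4$ cuts. Each cut receives its own sign vector, pointing to the lighter intervals.

Now consider an open interval without cuts, and fix $k$. One piece $J_*$ is heaviest throughout. Each ratio $\tilde m_b(J)=m_b(J)/m_b(J_*)$ either stays below $1/(2p)$ or varies by a factor of at most two. Summing over pieces,
\[
\tilde m_b(I_k^\pm)\le2\tilde m_{b'}(I_k^\pm)+\tfrac12
\]
for any $b,b'$ in the interval. Fix $b'$, and let $I_k^{s_k}$ be the lighter interval at $b'$. Then $v=\tilde m_{b'}(I_k^{-s_k})\ge1$. It follows that $\tilde m_b(I_k^{s_k})\le5v/2$ and $\tilde m_b(I_k^{-s_k})\ge v/4$, which is (\ref{light}).
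\end{proof}

For a Shannon ensemble there is one value of $b$, so (\ref{light}) holds with $|\mathcal S|=1$ for any potential.

We also need to control the force $F_Z(x)=\sum_{z\in Z}(x-z)^{-1}$ of a finite set $Z$. Say that box $k$ is \emph{$\Lambda$-loaded} by $Z$ if $Z$ has no point within $2\delta$ of $c_k$, but $|F_Z|>\Lambda$ somewhere on $B_k$. Boole's identity \cite{loomis} says that $\{|F_Z|>\Lambda\}$ has length $2|Z|/\Lambda$. Since $F_Z$ decreases between its poles, a loaded box has $|F_Z|>\Lambda$ on one of the two intervals where $\delta\le|x-c_k|\le2\delta$. Therefore
\begin{equation}\label{boole}
\#\{\text{boxes $\Lambda$-loaded by }Z\}\le\frac{2|Z|}{\Lambda\delta}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
\emph{Repulsion.} Call box $k$ \emph{active} if it contains exactly two eigenvalues, both in $I_k^-\cup I_k^+$, and the force of the other eigenvalues has modulus at most $1/g$ on $B_k$. Let $X_{\mathbf s}$ count the active boxes with both eigenvalues in $I_k^{s_k}$. Let $X_0$ count those with one eigenvalue in each interval.

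Condition $P_b$ on box $k$ being active and on the other eigenvalues. The pair has density proportional to $|x-y|w(x)w(y)$, where $w=e^{-bV+\psi}$ and $\psi(x)=\sum\ln|x-E_j|$ is summed over the other eigenvalues. The function $\psi$ varies by at most $2$ on $B_k$. Let $w_\pm$ be the integrals of $w$ over $I_k^{\pm s_k}$, with $\mathbf s$ as in (\ref{light}), so that $w_+\le10e^2w_-$. A pair in $I_k^{s_k}$ has weight at most $hw_+^2$. A split pair has weight at least $2gw_+w_-$. Their ratio is at most $5e^2h/g<0.04$. Summing over $k$ and averaging over $b$ gives
\begin{equation}\label{rep}
\Big\langle\min_{\mathbf s\in\mathcal S}X_{\mathbf s}\Big\rangle\le0.04\,\langle X_0\rangle .
\end{equation}

\emph{Independent levels.} Let $\mathcal K$ be the set of $k$ for which $I_k^-\cup I_k^+$ contains exactly two of the $Y_j$. Then $\langle|\mathcal K|\rangle=2h^2(N-1)(1-2h/N)^{N-2}$. For $N\ge30$ this lies between $1.9h^2N$ and $2h^2N$.

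Let $U_{\mathbf s}$ count the $k\in\mathcal K$ with both points in $I_k^{s_k}$. Given $\mathcal K$, it is binomial with parameters $|\mathcal K|$ and $1/4$. Hoeffding's bound on its moment generating function gives the usual maximal inequality,
\begin{equation}\label{hoeff}
\Big\langle\min_{\mathbf s\in\mathcal S}U_{\mathbf s}\Big\rangle\ge0.475\,h^2N-\sqrt{N\ln|\mathcal S|}.
\end{equation}

Put $\Lambda=2\cdot10^4$. Call $k\in\mathcal K$ \emph{bad} if one of the other $N-2$ points lies within $2\delta$ of $c_k$, or if these points $\Lambda$-load the box. By independence and (\ref{boole}), the mean number of bad boxes is at most
\begin{equation}\label{bad}
\binom N2\Big(\frac{2h}N\Big)^2\Big(4\delta N+\frac{2N}{\Lambda\delta}\Big)\le0.1\,h^2N.
\end{equation}

\emph{Comparison.} Suppose that $D(P)<\theta^2$ with $0<\theta\le h$, and take a coupling of cost less than $\theta^2$. Call $j$ \emph{displaced} if $|E_j-Y_j|>\theta$, or if $Y_j$ is within $\theta$ of an endpoint of some $I_k^\pm$. The number $m$ of displaced indices has mean at most $9\theta N$. Call box $k$ \emph{spoiled} in any of the following cases:
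\begin{itemize}
\item[(i)] a displaced $E_j$ or $Y_j$ lies within $2\delta$ of $c_k$;
\item[(ii)] the box is $1$-loaded by the displaced $E_j$, or by the displaced $Y_j$;
\item[(iii)] $\sum_{j:|Y_j-c_k|>2\delta}4\theta\,(Y_j-c_k)^{-2}>1$.
\end{itemize}
Case (i) concerns at most $2m$ boxes, and case (ii) at most $4m/\delta$. The left side of (iii), summed over $k$, is at most $C\theta N$. The mean number of spoiled boxes is therefore at most $C\theta N$.

In an unspoiled box, each interval $I_k^\pm$ contains equally many $E_j$ and $Y_j$. Hence $\langle X_0\rangle\le2h^2N+C\theta N$.

If $k\in\mathcal K$ is neither bad nor spoiled, then box $k$ is active. Indeed, all the other eigenvalues lie outside $B_k$. On $B_k$, the force of each undisplaced one differs from that of its partner by at most $4\theta(Y_j-c_k)^{-2}$. Their total force thus has modulus at most $\Lambda+3<1/g$.

So, for every $\mathbf s$, $X_{\mathbf s}$ is at least $U_{\mathbf s}$ minus the number of bad or spoiled boxes. Equations (\ref{rep})--(\ref{bad}) now give
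\[
0.295\,h^2\le C\theta+\sqrt{\frac{\ln|\mathcal S|}N}.
\]
Fix $\theta$ so small that $C\theta\le0.095h^2$. Then $\ln|\mathcal S|\ge0.04h^4N$. This is impossible for a Shannon ensemble. By Lemma \ref{signs}, it is also impossible when $N$ is large and $d\le e^{h^4N/200}$. We may take $c=\min(\theta^2,h^4/200)$.
\end{proof}

For the constructions we use the following notation. Given distinct real points $x_1,\dots,x_M$, called \emph{wells}, let $\Pi(x)=\prod_a(x-x_a)$. Let $L_a$ be the Lagrange polynomials, of degree $M-1$, with $L_a(x_{a'})=\delta_{aa'}$. Since $\sum_aL_a=1$, we have $\sum_aL_a^2\ge1/M$. Also $|\Pi(x)|$ is at least a positive constant times the distance from $x$ to the nearest well. For a set $A$ of $N$ wells, $\Delta(A)$ is the Vandermonde product of their positions.

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Divide $[0,N]$ into $\lceil N/\epsilon\rceil$ equal cells, and move each $Y_j$ to the midpoint of its cell. This costs at most $\epsilon/2$. It produces
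\[
K=\binom{\lceil N/\epsilon\rceil+N-1}{N}\le(6/\epsilon)^N
\]
configurations $A_1,\dots,A_K$, with probabilities $p_1,\dots,p_K$. Perturb them by at most $\epsilon/4$ so that all their $M=NK$ points are distinct, and take these points as wells. It suffices to obtain the perturbed law as a weak limit of ensembles (\ref{Ts}) of the stated degree.

Put $\sigma=1/(q-1)$, and let $2k$ be the first even integer above $n/\sigma$. For positive numbers $t_a,\omega_a$ define
\[
V_\lambda=\sum_at_aL_a^2+(\lambda\Pi)^{2k}\sum_a\big(\omega_a\Pi'(x_a)\big)^{-2k}L_a^2 .
\]
Its degree is at most $(2k+2)M\le((q-1)n+4)M$. It is positive, so $(\Tr V_\lambda)^{-\sigma}$ has the form (\ref{Ts}) after an affine change of the potential.

Write each eigenvalue as $E_i=x_a+\omega_az_i/\lambda$, where $x_a$ is the nearest well. Then $V_\lambda(E_i)\to t_a+z_i^{2k}$ as $\lambda\to\infty$. For $\lambda\ge1$, the product $|\Delta(E)|(\Tr V_\lambda)^{-\sigma}$ is bounded by a constant times $(1+|z|)^{n-N-2k\sigma}$, which is integrable on $\mathbb R^N$. By dominated convergence, the eigenvalue law tends to the law on sets $A$ of $N$ wells with weights
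\[
|\Delta(A)|\Big(\sum_{a\in A}t_a\Big)^{-\sigma'}\prod_{a\in A}\omega_a,\qquad\sigma'=\sigma-\frac N{2k}>0 .
\]
Repeated wells contribute nothing, because their Vandermonde product is zero.

For $a\in A_j$ choose $t_a=T^j$ and $\omega_a^N=p_jT^{j\sigma'}/|\Delta(A_j)|$. Then $A_j$ has weight $p_jN^{-\sigma'}$. Any other set contains a well whose index $j$ is below the largest index in that set, so its weight is $O(T^{-\sigma'/N})$. Letting $T\to\infty$ completes the proof.
\end{proof}

\section{Kaniadakis' entropy}

In this section we show that the Kaniadakis and Abe ensembles escape the lower bound. For an entropy $\int\varphi(P)\,dH$ with $\varphi$ strictly concave, the stationarity condition is $\varphi'(P)=\Tr V(H)$. Both Lagrange multipliers are absorbed into $V$. If $G$ is the inverse function of $-\varphi'$, the ensemble is
\begin{equation}\label{G}
P(H)=G\big(-\Tr V(H)\big),\qquad\int P\,dH=1 .
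\end{equation}
For Kaniadakis' entropy, $-\varphi'(p)=(p^\kappa-p^{-\kappa})/(2\kappa)$ with $0<\kappa<1$, and
\[
G(u)=\exp_{\{\kappa\}}(u)=\big(\sqrt{1+\kappa^2u^2}+\kappa u\big)^{1/\kappa}.
\]
Since the partition function in (\ref{G}) equals one, the two conventions $\alpha=1$ and $\alpha=Z$ of Ref.~\cite{AM} agree for our ensembles. For Abe's entropy, $\varphi(p)=(p^q-p^{1/q})/(q^{-1}-q)$ with $0<q<1$.

No closed form of $G$ is needed. We assume only that it is continuous, positive and increasing on $\mathbb R$, and that
\begin{equation}\label{asy}
G(u)\sim a_+u^\gamma,\qquad G(-u)\sim a_-u^{-1/\kappa}\qquad(u\to+\infty),
\end{equation}
with positive constants $a_\pm,\gamma,\kappa$. Kaniadakis' entropy has $\gamma=1/\kappa$. Abe's has $\kappa=1-q$ and $\gamma=q/(1-q)$.

For $V$ of degree $d$, the function $G(-\Tr V)$ is integrable only if $d$ is even and the leading coefficient is positive. It then decays like $\|H\|^{-d/\kappa}$, so we need
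\begin{equation}\label{norm}
d\ \text{even},\qquad d>\kappa n .
\end{equation}
For $d=2$ this is the condition $\kappa<2/n$ of Ref.~\cite{AM}. For the two entropies above, the entropy and the mean of $\Tr V$ are finite when $d>\kappa n/(1-\kappa)$. Strict concavity then makes (\ref{G}) the unique maximizer at the given mean of $\Tr V$. For smaller $d$ we regard (\ref{G}) as the solution of the stationarity condition.

\begin{theorem}\label{T2}
For every $\epsilon>0$ there are $C_\epsilon$ and $N_\epsilon$ with the following property. If $N\ge N_\epsilon$, $G$ is as in (\ref{asy}), and $d\ge C_\epsilon N$ satisfies (\ref{norm}), then some ensemble (\ref{G}) of degree $d$ has $D\le\epsilon$.
\end{theorem}

For fixed $\kappa$ and large $N$ we have $\kappa n>C_\epsilon N$. The least degree allowed by (\ref{norm}) is then sufficient, which gives the last two rows of the table. Letting $\epsilon$ decrease slowly with $N$ gives ensembles of this least degree whose NNS distribution tends to $e^{-s}$.

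The proof rests on the fact that one trace constraint can impose any number of linear equations on the occupation numbers of wells. Merging many integer equations into one is the device familiar from the knapsack problem \cite{karp}.

\begin{lemma}\label{wells}
Take $M$ wells with positions $x_a$, not necessarily distinct, and weights $w_a>0$. Let $\mathcal F$ consist of the sets $A$ of $N$ wells whose indicator vectors satisfy a given finite system of linear equations with rational coefficients. Assume that $\Delta(A)\ne0$ for some $A\in\mathcal F$. Let $\pi$ be the law of the positions when $A\in\mathcal F$ is chosen with probability proportional to
\[
|\Delta(A)|\prod_{a\in A}w_a .
\]
For every $d\ge4M$ satisfying (\ref{norm}), $\pi$ is a weak limit of eigenvalue laws of ensembles (\ref{G}) of degree $d$.
\end{lemma}

\begin{proof}
The law $\pi$ depends continuously on the positions, so we may assume them distinct. Clear the denominators, and add the equations with multipliers $1,B,B^2,\dots$ for a large integer $B$. Distribute the constant term equally among the $N$ occupied wells. This gives numbers $y_a$ such that $y(A)=\sum_{a\in A}y_a$ is an integer for every set $A$ of $N$ wells, and vanishes exactly on $\mathcal F$.

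Put $u_a=y_a+1/N$ and $\omega_a=w_ae^{-\zeta y_a}$. Let $\pi_\zeta$ be the law on all sets of $N$ wells with weights
\begin{equation}\label{pz}
|\Delta(A)|\,\big(1+y(A)\big)_+^{\gamma+N/2}\prod_{a\in A}\omega_a .
\end{equation}
Sets with $y(A)<0$ have weight zero. Sets with $y(A)>0$ are suppressed by the factor $e^{-\zeta y(A)}$. Hence $\pi_\zeta\to\pi$ as $\zeta\to\infty$, and it suffices to approximate $\pi_\zeta$ for fixed $\zeta$.

For $\lambda\ge1$ define
\[
W_\lambda=\sum_au_aL_a-\lambda^2\Pi^2\Big[\sum_a\frac{L_a^2}{\omega_a^2\,\Pi'(x_a)^2}+\Pi^2(1+x^2)^{d/2-2M}\Big].
\]
This polynomial has degree exactly $d$, is bounded above, and decreases with $\lambda$. As $\lambda\to\infty$,
\[
W_\lambda(x_a+\omega_az/\lambda)\to u_a-z^2 .
\]
The bracket has a positive lower bound. Thus $\Tr W_\lambda(H)>0$ forces every eigenvalue to lie within $O(1/\lambda)$ of a well. Moreover, $\int_{\mathbb R^N}(u-|z|^2)_+^\gamma\,dz$ is a constant times $u_+^{\gamma+N/2}$. Dominated convergence now shows that the eigenvalue law of the density proportional to $(\Tr W_\lambda)_+^\gamma$ tends to $\pi_\zeta$.

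It remains to replace this density by (\ref{G}). For $\Omega\ge1$ put
\[
Z_\lambda(\Omega)=\int G(\Omega\Tr W_\lambda)\,dH .
\]
By (\ref{norm}) this is finite and continuous in $\Omega$. It tends to infinity with $\Omega$, because $\Tr W_\lambda>0$ on a nonempty open set. On the other hand, $Z_\lambda(1)\to0$ as $\lambda\to\infty$, since the integrand decreases to zero almost everywhere. For large $\lambda$ we can therefore choose $\Omega>1$ with $Z_\lambda(\Omega)=1$. Take $V=-\Omega W_\lambda$.

By (\ref{asy}), for each $\eta>0$ there is $C_\eta$ such that
\[
|G(u)-a_+u_+^\gamma|\le\eta\,G(u)+C_\eta\,G(-|u|)\qquad(u\in\mathbb R).
\]
For $u=\Omega\Tr W_\lambda$ we have $G(-|u|)\le G(\Tr W_\lambda)$. The $L^1$ distance between (\ref{G}) and $a_+\Omega^\gamma(\Tr W_\lambda)_+^\gamma$ is thus at most $\eta+C_\eta Z_\lambda(1)$. Since $\eta$ is arbitrary, this distance tends to zero as $\lambda\to\infty$.
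\end{proof}

We shall use Marton's inequality \cite{marton}. If a law has relative entropy $\mathcal H$ with respect to a product law on $m$ coordinates, the two can be coupled so that the mean fraction of differing coordinates is at most $\sqrt{\mathcal H/(2m)}$.

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{A discrete target.} Choose integers $\ell,K\ge2$, and put $L=K\ell$ and $B=\lfloor N/L\rfloor$. Divide $[0,BL]$ into $B$ \emph{blocks}, each made of $K$ \emph{cells} of length $\ell$. Divide each cell into $\ell^3$ equal parts, whose midpoints we call \emph{sites}. A \emph{pattern} of a cell is a set of $\ell$ of its sites. A pattern of a block consists of a pattern for each of its cells.

Let $Q$ be the law in which the cells have independent, uniformly chosen patterns. The remaining $N-BL$ levels are pinned at distinct points of $(BL,N]$. Its distance from independent levels satisfies
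\begin{equation}\label{DQ}
D(Q)\le3\ell^{-1/2}+L/N .
\end{equation}
To see this, note that the number of $Y_j$ in a cell has mean $\ell$ and variance at most $\ell$. Delete randomly chosen surplus points, or add uniform points, until every cell has $\ell$ points. The mean number deleted is at most $\sqrt\ell$ per cell. The cells now hold independent uniform samples. Round the points to sites, which moves each by at most $\ell^{-2}$. If two points of a cell coincide, an event of probability at most $1/\ell$, choose a fresh uniform pattern for that cell. The result has law $Q$. Adding these costs, and the mean number of $Y_j$ beyond $BL$, gives (\ref{DQ}).

\emph{The wells.} For every block and every pattern of that block, introduce a separate group of $L$ wells at the sites of the pattern. Add one well for each pinned level. There are at most $N\binom{\ell^3}{\ell}^K$ wells.

Impose the following linear equations: the wells of a group have equal occupations, every block has total occupation $L$, and each pinned well is occupied. The solutions choose exactly one pattern in each block. The weights can supply any positive factor that depends on the pattern of a single block.

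\emph{Cancelling the repulsion.} Take two cells whose indices differ by $k\ge1$. Fix a reference site $x_0$ in the left cell and $y_0$ in the right cell. For sites $x,y$ in these cells put
\[
r(x,y)=\ln\frac{(y-x)(y_0-x_0)}{(y-x_0)(y_0-x)} .
\]
The mixed derivative of $\ln(y-x)$ is $(y-x)^{-2}$, so $|r|\le(k-1)^{-2}$ for $k\ge2$. For $k=1$, $|r|$ is bounded in terms of $\ell$.

Each cell holds exactly $\ell$ levels. The sum of $\ln(y-x)$ over the occupied sites of the two cells is therefore a sum of single-cell terms plus $\sum r(x,y)$. The latter has modulus at most $C_\ell/k^2$, with $C_\ell$ depending only on $\ell$. At most $B\min(k,K)$ pairs of cells at distance $k$ lie in different blocks. Interactions inside a block, or with a pinned level, depend on one block only. Hence
\[
\ln|\Delta|=(\text{sum of single-block terms})+R,\qquad|R|\le C_\ell B(2+\ln K).
\]

Choose the weights to cancel the single-block terms. The law in Lemma \ref{wells} is then $\pi\propto e^RQ$. Its relative entropy with respect to $Q$ is at most $2\max|R|$. Marton's inequality, applied to the $BK$ cells, gives
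\[
D(\pi)\le3\ell^{-1/2}+\frac LN+\sqrt{\frac{C_\ell(2+\ln K)}K}.
\]
Choose $\ell$, then $K$, then $N_\epsilon$, so that this is less than $\epsilon$. Lemma \ref{wells} and the continuity of $D$ prove the theorem, with $C_\epsilon=4\binom{\ell^3}{\ell}^K$.
\end{proof}

We can now explain why the two entropies looked alike in Ref.~\cite{AM}. There the potential is nonnegative. For $t\ge0$,
\[
\exp_{\{\kappa\}}(-t)\le(1+\kappa t)^{-1/\kappa}\le2^{1/\kappa}\exp_{\{\kappa\}}(-t).
\]
So, for the same $V\ge0$ and $q=1+\kappa$, the normalized Tsallis and Kaniadakis densities satisfy $P_{\rm Ts}\le2^{1/\kappa}P_{\rm K}$. Reweight a coupling for $P_{\rm K}$ by $P_{\rm Ts}/P_{\rm K}$. The new law of $Y$ has relative entropy at most $\kappa^{-1}\ln2$, and Marton's inequality gives
\[
D(P_{\rm Ts})\le2^{1/\kappa}D(P_{\rm K})+\sqrt{\frac{\ln2}{2\kappa N}} .
\]
By Theorem \ref{T1}, Kaniadakis ensembles with $V\ge0$ and fixed $\kappa$ also need exponential degree, once the accuracy is small enough in terms of $\kappa$.

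The gain comes from the growing branch of the $\kappa$-exponential, which a nonnegative potential never reaches. The compactly supported Tsallis ensembles, with $q<1$, consist of such a branch alone. They are the densities $(\Tr W)_+^\gamma$ in the proof of Lemma \ref{wells}, so our constructions apply to them as well, without the condition $d>\kappa n$.

\section{Comparison with independent levels}

The discrete law used for Theorem \ref{T2} has a fixed number of levels in each cell. It therefore lacks the long-range number fluctuations of a Poisson spectrum. In this section we reproduce the whole joint law, at a degree that is still polynomial in $N$.

\begin{theorem}\label{T3}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le N^{-2}$, let $G$ be as in (\ref{asy}), and let $d\ge\epsilon^{-C}$ satisfy (\ref{norm}). Then the eigenvalues of some ensemble (\ref{G}) of degree $d$ can be coupled to independent levels, and labeled, so that
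\[
{\rm Prob}\Big(\max_j|E_j-Y_j|\le\epsilon\Big)\ge1-C/N .
\]
\end{theorem}

We split the logarithmic interaction into a part of low rank and a remainder, as in multipole methods \cite{GR}. The exponential of the remainder is represented by a random number of factors, as in the stochastic estimators of Ref.~\cite{BK}. The wells store the auxiliary variables, and Lemma \ref{wells} enforces their consistency.

\begin{proof}
\emph{Splitting the interaction.} Use the unit cells $[c-1,c)$, $c=1,\dots,N$. Divide each into $M=\lceil1/\epsilon\rceil\ge N^2$ equal parts, and call the midpoints sites. For a site $x$ in cell $c$, write $\xi(x)=x-c+1\in(0,1)$.

If $y$ lies in cell $c'$ and $k=|c-c'|\ge1$, then
\[
\ln|x-y|\le\ln k+\frac{|x-y|}k-1 .
\]
For fixed $c$ and $y$, the right side is affine in $\xi(x)$. Round its two coefficients up to multiples of $1/N$, and write the result as
\[
v(x,y)=\alpha_c(y)+\beta_c(y)\,\xi(x).
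\]
For $c'=c$ put $\alpha_c(y)=\beta_c(y)=0$. All these coefficients are $O(\ln N)$. For $x\ne y$ define
\[
r(x,y)=\tfrac12\big[v(x,y)+v(y,x)\big]-\ln|x-y|\ge0,
\]
and set $r(x,x)=0$.

For $k\ge2$ we have $r\le k^{-2}+2/N$, since $z-\ln(1+z)\le z^2$ for $|z|\le\frac12$. For $k\le1$ and $x\ne y$ we have $r\le2+\ln(2/|x-y|)$. Thus, for every site $x$, the averages of $r(x,y)$ and $r(x,y)^2$ over a uniform site $y$ are $O(1/N)$.

For sites $x_1,\dots,x_N$ put $R=\sum_{i<j}r(x_i,x_j)$. When the sites are independent and uniform, $\langle R\rangle=O(N)$. Separating identical pairs from pairs with one common index gives
\[
{\rm Var}\,R\le N^2\,O(1/N)+N^3\,O(1/N^2)=O(N).
\]
By Chebyshev's inequality there is an absolute integer $t$ such that, with $T=tN$, we have $R\le T/2$ with probability $1-O(1/N)$. The sites are also distinct with probability at least $1-1/N$.

For distinct sites,
\begin{equation}\label{split}
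\ln|\Delta|=\frac12\sum_{c=1}^N(n_cA_c+m_cB_c)-R .
\end{equation}
Here $n_c$ is the number of the $x_j$ in cell $c$, and $m_c$ is the sum of $\xi(x_j)$ over that cell. The other two quantities are $A_c=\sum_j\alpha_c(x_j)$ and $B_c=\sum_j\beta_c(x_j)$. Each of the four is a sum of rational single-level terms, and takes $M^{O(1)}$ values.

\emph{The wells.} For each $i=1,\dots,N$, a \emph{label} consists of:
\begin{itemize}
\item a site $x_i$ and an integer $k_i\in[0,2T]$;
\item proposed values of $n_i,m_i,A_i,B_i$;
\item $t$ numbered slots, each empty or holding a pair of sites $y<y'$;
\item for $i=1$ only, an integer $\tau\in[0,T]$.
\end{itemize}
Introduce a well at $x_i$ for every $i$ and every label. There are $M^{O(1)}$ wells. Give each the weight
\[
\exp\big[-\tfrac12(n_iA_i+m_iB_i)\big]\prod_{\text{filled slots}}r(y,y'),
\]
computed from its proposed values. For $i=1$, divide this weight by $\tau!\binom T\tau$. Discard wells of weight zero.

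Require that exactly one well be occupied for each $i$. Any function of the $i$th label is then a linear form in the occupation numbers. So the following further requirements are linear equations with rational coefficients:
\begin{itemize}
\item all the proposed values are correct;
\item $\tau$ is the total number of filled slots;
\item each site $y$ occurs in the slots exactly $\sum_{i:x_i=y}k_i$ times.
\end{itemize}

\emph{The resulting law.} Configurations with coincident sites have $\Delta=0$. Fix distinct sites $x_1,\dots,x_N$. The last requirement forces the slots to contain occupied sites only. Any such filling of the $T$ slots determines the rest of the labels uniquely. The fillings with $\tau$ nonempty slots contribute $\binom T\tau R^\tau$ to the sum of the products of $r$.

By (\ref{split}), the total weight of $(x_1,\dots,x_N)$ in Lemma \ref{wells} is therefore
\[
f=e^{-R}\sum_{\tau=0}^T\frac{R^\tau}{\tau!}.
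\]
This is the probability that a Poisson variable of mean $R$ is at most $T$. Thus $f\le1$, and $f\ge1-2/T$ when $R\le T/2$, by Chebyshev's inequality. Set $f=0$ for coincident sites.

For independent uniform sites, $\langle f\rangle=1-O(1/N)$. The law $\pi$ has density $f/\langle f\rangle$ with respect to such sites, so it is within $O(1/N)$ of them in total variation. Independent uniform sites are obtained by moving each $Y_j$ by at most $\epsilon/2$.

Finally, four times the number of wells is at most $\epsilon^{-C}$ for an absolute $C$. Lemma \ref{wells} gives ensembles of degree $d$ converging weakly to $\pi$. One of them can be coupled to $\pi$ with all errors at most $\epsilon/2$, except with probability $1/N$. Composing the couplings proves the theorem.
\end{proof}

\section{Conclusion}

With a quadratic constraint, the Tsallis and Kaniadakis entropies give similar ensembles. With a polynomial constraint they differ exponentially. To approach $N$ independent levels of constant density, at a small fixed accuracy, the power-law Tsallis ensembles need degree $e^{\Theta(N)}$. No superstatistics avoids the exponential lower bound, and Shannon's entropy never reaches this accuracy. For the Kaniadakis and Abe entropies, at fixed index and large $N$, normalizability is the only restriction on the degree.

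Basis independence is therefore no obstacle to Poisson statistics in the MaxEnt scheme of Ref.~\cite{AM}, once the constraint may be chosen. The potentials that achieve this depend on $N$ and have very narrow wells, and we do not propose them as models of particular physical systems. Their densities are smooth, so linear level repulsion survives at distances below the accuracy of the approximation. We have not determined what remains possible when the coefficients of $V$ are bounded, or the best exponent in Theorem \ref{T3}.

\begin{thebibliography}{99}
\bibitem{jaynes} E.~T. Jaynes, Phys. Rev. \textbf{106}, 620 (1957).
\bibitem{balian} R. Balian, Nuovo Cimento B \textbf{57}, 183 (1968).
\bibitem{mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{toscano} F. Toscano, R.~O. Vallejos and C. Tsallis, Phys. Rev. E \textbf{69}, 066131 (2004).
\bibitem{bertuola} A.~C. Bertuola, O. Bohigas and M.~P. Pato, Phys. Rev. E \textbf{70}, 065102 (2004).
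\bibitem{AM} A.~Y. Abul-Magd, Nonextensive random-matrix theory based on Kaniadakis entropy, arXiv:cond-mat/0609473.
\bibitem{abe} S. Abe, Phys. Lett. A \textbf{224}, 326 (1997).
\bibitem{kaniadakis} G. Kaniadakis, Physica A \textbf{296}, 405 (2001).
\bibitem{review} A.~Y. Abul-Magd, Nonextensive and superstatistical generalizations of random-matrix theory, arXiv:0902.2943.
\bibitem{kappa} A.~Y. Abul-Magd and M. Abdel-Mageed, Kappa-deformed random-matrix theory based on Kaniadakis statistics, arXiv:1201.0347.
\bibitem{akemann} G. Akemann and P. Vivo, Power-law deformation of Wishart--Laguerre ensembles of random matrices, arXiv:0806.1861.
\bibitem{muttalib} K.~A. Muttalib, Y. Chen, M.~E.~H. Ismail and V.~N. Nicopoulos, Phys. Rev. Lett. \textbf{71}, 471 (1993).
\bibitem{moshe} M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. \textbf{73}, 1497 (1994).
\bibitem{BD} J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, arXiv:1301.2061.
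\bibitem{presse} S. Press\'e, K. Ghosh, J. Lee and K.~A. Dill, Phys. Rev. Lett. \textbf{111}, 180604 (2013).
\bibitem{moreno} A. Moreno, S. Nagesh, Z. Wu, W. Dempsey and J.~M. Rehg, Kernel deformed exponential families for sparse continuous attention, arXiv:2111.01222.
\bibitem{montufar} G. Mont\'ufar and J. Morton, SIAM J. Discrete Math. \textbf{29}, 321 (2015).
\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II} (Springer, 1976).
\bibitem{loomis} L.~H. Loomis, Bull. Amer. Math. Soc. \textbf{52}, 1082 (1946).
\bibitem{karp} R.~M. Karp, in \emph{Complexity of Computer Computations} (Plenum, 1972), p.~85.
\bibitem{marton} K. Marton, Ann. Probab. \textbf{24}, 857 (1996).
\bibitem{GR} L. Greengard and V. Rokhlin, J. Comput. Phys. \textbf{73}, 325 (1987).
\bibitem{BK} G. Bhanot and A.~D. Kennedy, Phys. Lett. B \textbf{157}, 70 (1985).
\end{thebibliography}

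\end{document}
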